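\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathrm E}
\newcommand{\Ent}{\mathsf H}
\newcommand{\dent}{\mathsf h}
\newcommand{\bH}{\mathbf H}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\boldsymbol\omega}
\newcommand{\CNN}{C_{\rm NN}}
\newcommand{\RNN}{R_{\rm NN}}

\begin{document}

\title{Nearest Neighbor Decoding and the High-Resolution Saturation Capacity of Uniformly Quantized OFDM and MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of a receiver that consists of a uniform quantizer and a nearest neighbor decoder. For i.i.d. Gaussian codebooks, the generalized mutual information of this receiver can fall arbitrarily far below the mutual information. We show that deleting a vanishing fraction of the codewords makes the gap bounded. For every linear channel with white Gaussian noise and every finite-power input distribution, the gap is then at most $1.14$ nats per real sample. It is at most $0.1$ nat if the step size is at least three noise standard deviations or the range is unlimited, and at most $1/32$ nat for one-bit quantization.

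We then determine the Shannon capacity, up to a vanishing term, when the noise is small relative to the step size $\ell$, the step size is small relative to the signal, and the loading factor is large. The transmitter is assumed to know the channel and the quantizer. For almost every channel matrix with at least as many outputs as inputs, the capacity is determined by the sum of the absolute values of its maximal minors. For OFDM with many subcarriers, a contiguous centered band, and a continuous nonvanishing frequency response, we obtain a closed form. The quantizer acts as a Gaussian noise with spectrum $\ell^2|\tan\pi\nu|/(2\pi e)$ at normalized frequency $\nu$, in place of the customary $\ell^2/12$. When half of the subcarriers are active, the difference is $6.60$ dB. In both cases nearest neighbor decoding attains the capacity in the limit.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{digital} receiver quantizes its input with analog-to-digital converters (ADCs), and it usually goes on to decode by Euclidean distance as though the quantizer were absent. Zhou, Pang, and Zhang \cite{ZPZ} analyzed this architecture for the scalar complex Gaussian channel with an independent and identically distributed (i.i.d.) Gaussian codebook. They showed that, under the best gain control, its generalized mutual information (GMI) lies $\log(1+\mathsf{mmse}\cdot\mathsf{SNR})$ below the unquantized capacity. Here $\mathsf{mmse}$ is the normalized mean square error of the best uniform quantizer. For a $b$-bit ADC the rate therefore saturates, at high signal-to-noise ratio (SNR), near $2b-\log_2b+0.11$ bits.

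This loss is called irreducible in \cite{ZPZ}, with the caveat that the GMI is only a lower bound on what the decoder can achieve. Finite alphabets, orthogonal frequency division multiplexing (OFDM), and multiple-input multiple-output (MIMO) channels are left open there.

Two questions lie behind these open points. What is the capacity of a linear channel whose performance is limited by its ADCs? And how much of that capacity can the standard receiver collect? We answer the second question to within a constant per sample at every SNR. In a high-resolution, high-SNR limit we answer both exactly.

\subsection{Related Work on Quantization at Communication Receivers}

The GMI approach to transceiver distortion was developed in \cite{Zhang12}, following the analysis of nearest neighbor decoding in \cite{Lapidoth96}. It can be improved by changing the decoding metric \cite{GNND,VGNND}. We keep the metric and change the codebook. Cost-constrained codebooks are known to achieve the LM rate, which is at least the GMI \cite{GLT,ITFMD}. What we add is a bound on its distance from the mutual information that holds for all uniformly quantized linear channels.

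The scalar quantized channel was studied in \cite{SDM}. Mo and Heath \cite{MoHeath} related the infinite-SNR capacity of one-bit MIMO channels to the number of cells of a hyperplane arrangement. Yang and Combes \cite{YC} found the capacity asymptotics when the number of receive antennas grows with the input dimension and the SNR fixed. Oversampling is known to increase the rate of one-bit receivers, both without noise \cite{Gilbert,Shamai} and at low SNR \cite{KL}. With subtractive dither, a quantizer of unlimited range becomes an additive noise channel \cite{Koch}. Without dither the transmitter can control the quantization error, and our capacity formulas depend on this.

\subsection{Related Work in Quantization Theory}

The closest earlier work is that of Thao and Vetterli \cite{TV}. They observed that uniform quantization of an oversampled periodic signal cuts the signal space by families of parallel hyperplanes. By bounding the density of the cells, they showed that the reconstruction error can fall by at most $6$ dB per octave of oversampling. The sum of minors in Theorem 5 below is the cell density of such a partition, and Corollary 10 is a channel coding counterpart of their slope.

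A count of cells does not by itself give our results. Cells can be arbitrarily thin, the samples of an OFDM symbol may obey integer relations, and our limit must be uniform in the number of subcarriers. In addition, the decoder is prescribed.

The factor $\pi e/6$ that appears below is familiar from entropy-coded quantization \cite{GP}. The pre-log of the entropy of a finely quantized Gaussian process is its spectral occupancy \cite{GK}. Our concern is the constant term, maximized over all inputs. To evaluate it we use the partition function of a lattice Coulomb gas \cite{Gaudin,SFMP}.

\subsection{Our Work}

\subsubsection{Problem}
We consider a known linear channel followed by additive noise and by a uniform quantizer on each real sample. We compare the Shannon capacity $C$ with the mismatch capacity $\CNN$ of the nearest neighbor decoder.

\subsubsection{Method}
The first idea concerns the decoder. The quantized version of a codeword is the grid point nearest to it. If all codewords are equally far from the grid, then no other codeword is closer to that grid point. Thus one scalar constraint on the codebook removes the mismatch in the absence of noise. A softened form of the constraint works in the presence of noise.

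The second idea concerns the capacity. The component of the output orthogonal to the signal space is a projection of the quantization error. The transmitter can steer this error over nearly a whole cube, so the projected cube carries information. We prove the converse and the achievability with one fundamental domain of the grid that hugs the signal space. For OFDM this domain comes from noise shaping, as in sigma-delta modulation and Tomlinson--Harashima precoding \cite{Tom,HM}.

\subsubsection{Summary of Contribution}
\begin{itemize}
\item In Sec. III we prove that $C-\CNN\le1.14$ nats per real sample under white Gaussian noise, for every channel matrix, SNR, resolution, and loading factor. Smaller constants hold in the cases listed in the abstract. For a fixed finite quantizer and an input whose received samples have bounded densities, the gap to the mutual information vanishes with the noise.

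\item In Sec. IV we let the noise be small relative to the step $\ell$, the step be small relative to the signal, and the loading factor be large. For almost every $m\times k$ matrix $\bH$ with $m\ge k$, and power $P$ per input dimension, both $C$ and $\CNN$ equal
\[
\frac k2\log\frac{2\pi eP}{\ell^2}+\log\sum_{|S|=k}|\det\bH_S|+o(1).
\]

\item In Sec. V we treat OFDM in the same regime, as the number of subcarriers grows. The active subcarriers form a centered band of relative width $\beta\in(0,1)$, on which the frequency response $h$ is continuous and nonzero. Per active subcarrier, both capacities equal
\[
\frac1\beta\int_{-\beta/2}^{\beta/2}\log\frac{2\pi eP|h(\nu)|^2}{\ell^2|\tan\pi\nu|}\,\mathrm d\nu+o(1).
\]
It follows that, in this regime, doubling the sampling rate is worth more than one extra bit of resolution.
\end{itemize}

\emph{Notation}: Logarithms are natural unless a base is shown. We write $\Ent$ for entropy and $\dent$ for differential entropy, the latter taken within the subspace where the variable lives. The standard normal density, distribution function, and tail are $\phi$, $\Phi$, and $Q$. The matrix $\bH_S$ consists of the rows of $\bH$ indexed by $S$.

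\section{Preliminaries}

\subsection{Transceiver Architecture}

One use of the channel is
\begin{equation}\label{model}
\bY=q(\bV+\bZ),\qquad \bV=\bH\bX,
\end{equation}
where $\bH\in\mathbb R^{m\times k}$. Complex channels are included by separating real and imaginary parts. The noise $\bZ$ is independent of the input, is i.i.d. across channel uses, and satisfies $\E[Z_i^2]\le\sigma^2$ with $\sigma>0$. Only Theorem 4 requires it to be Gaussian.

The quantizer acts on each coordinate and rounds it to the nearest of the $2K=2^b$ levels $\pm(j-\frac12)\ell$, $1\le j\le K$. Its set of thresholds is $\mathcal T=\{j\ell:|j|<K\}$. The receiver gain is absorbed in $\ell$. We allow $K=\infty$, and denote that quantizer by $q_\infty$.

A codeword of length $n$ must satisfy $\sum_{t=1}^n\|\mathbf x_t\|^2\le nkP$. With $\mathbf h_i$ the $i$th row of $\bH$, the loading factor is
\[
L=K\ell/\sigma_v,\qquad \sigma_v^2=P\max_i\|\mathbf h_i\|^2 .
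\]
The nearest neighbor decoder chooses the message $w$ that minimizes
\begin{equation}\label{NN}
\sum_{t=1}^n\|\bY_t-\bH\mathbf x_t(w)\|^2,
\end{equation}
and ties count as errors. This decoder uses only the linear statistics $\bH^{\mathsf T}\bY_t$.

The code may depend on $\bH$ and $q$. We write $C$ for the supremum of the rates achievable with any decoder, and $\CNN$ for the supremum under (\ref{NN}). Then $C=\sup I(\bX;\bY)$ over inputs with $\E\|\bX\|^2\le kP$. By concavity of mutual information, the supremum is unchanged if the inequality is made strict.

\subsection{An Achievable Rate Formula from Expurgation}

Fix an input $\bX$ with finite power. Draw a codebook i.i.d. from its law, and delete a fraction of the codewords that tends to zero. Let $\RNN(\bX)$ be the supremum of the rates achievable in this way under (\ref{NN}). Codewords of atypical energy can be among those deleted, so $\CNN\ge\RNN(\bX)$ whenever $\E\|\bX\|^2<kP$.

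Take $s>0$ and weights $c(y)$ lying between two positive constants. Define an auxiliary channel into the set of levels by
\begin{equation}\label{aux}
\tilde W_v(y)=\frac{c(y)e^{-s(y-v)^2}}{\Theta(v)},\qquad
\Theta(v)=\sum_{y}c(y)e^{-s(y-v)^2}.
\end{equation}
The next result is a weakened form of the LM rate \cite{GLT,ITFMD}. We include its short proof.

\textbf{Proposition 1}: \emph{Let $\Gamma=-\sum_{i=1}^m\E\log\tilde W_{V_i}(Y_i)$. Then}
\[
\RNN(\bX)\ge \Ent(\bY)-\Gamma .
\]

\begin{IEEEproof}
Put $\Psi(\mathbf x)=\sum_i\log\Theta((\bH\mathbf x)_i)$. Since $|\log\Theta(v)|=O(1+v^2)$, the quantities $\E|\Psi(\bX)|$, $\Gamma$, and $\Ent(\bY)$ are finite. Draw $\lceil e^{nR}\rceil$ codewords. Delete those on which the average of $\Psi$ differs from $\E\Psi(\bX)$ by more than $\epsilon$, and count the transmission of a deleted codeword as an error.

Let $\tilde W^n$ denote the product of (\ref{aux}) over all $nm$ samples. By the law of large numbers, with probability tending to one the transmitted codeword $x$ is retained and the output $y$ satisfies
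\[
\tilde W^n(y|x)\ge e^{-n(\Gamma+\epsilon)},\qquad P_{\bY}^n(y)\le e^{-n(\Ent(\bY)-\epsilon)}.
\]
Suppose that a retained codeword $x'$ is at least as close to $y$ as $x$ is. The factors $c(y)$ are common to both, so $\tilde W^n(y|x')\ge e^{-n(\Gamma+3\epsilon)}$. For a given $x'$, at most $e^{n(\Gamma+3\epsilon)}$ sequences $y$ have this property. Each competing codeword is independent of $y$. It therefore causes such an error with probability at most $e^{-n(\Ent(\bY)-\Gamma-4\epsilon)}$, and the union bound completes the proof.
\end{IEEEproof}

The deletion may be carried out by the receiver alone, which then skips the atypical codewords in its search.

\section{Achievable Rate of Nearest Neighbor Decoding: Non-Asymptotic Results}

\subsection{A Bound for Arbitrary Noise}

\textbf{Theorem 2}: \emph{Let $\bX$ have finite power. Suppose that each $V_i$ has a density $f_i$, and put $\lambda_i=\sup_u\sum_{t\in\mathcal T}f_i(t+u)$. Then, for every $\bH$, $K$, and $\ell$,}
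\begin{equation}\label{thm2}
\RNN(\bX)\ge\Ent(\bY)-\frac{\pi\sigma}{\sqrt3}\sum_{i=1}^m\lambda_i .
\end{equation}

\begin{IEEEproof}
Take $c\equiv1$ and write $\kappa=2s\ell$. Two adjacent levels $y$ and $y+\ell$ with common threshold $t$ satisfy $s[(y+\ell-v)^2-(y-v)^2]=\kappa(t-v)$. Let $\mathcal T(y,v)$ be the set of thresholds between $y$ and $q(v)$. Summing over these thresholds gives
\[
s[(y-v)^2-(q(v)-v)^2]=\kappa\sum_{t\in\mathcal T(y,v)}|t-v|.
\]
Distinct levels give distinct subsets $\mathcal T(y,v)$ of $\mathcal T$. Bounding the sum over levels in (\ref{aux}) by the sum over all finite subsets, we obtain
\begin{equation}\label{thermo}
-\log\tilde W_v(y)\le\kappa\sum_{t\in\mathcal T(y,v)}|t-v|+\sum_{t\in\mathcal T}\log\left(1+e^{-\kappa|t-v|}\right).
\end{equation}
A threshold in $\mathcal T(Y_i,V_i)$ lies between $V_i$ and $V_i+Z_i$. Integrate over $V_i$ with $Z_i$ fixed, substituting $u=v-t$ in each term. This yields
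\begin{align*}
-\E\log\tilde W_{V_i}(Y_i)
&\le\lambda_i\left(\kappa\,\E\int_0^{|Z_i|}u\,\mathrm du+\int_{\mathbb R}\log(1+e^{-\kappa|u|})\,\mathrm du\right)\\
&\le\lambda_i\left(\frac{\kappa\sigma^2}2+\frac{\pi^2}{6\kappa}\right).
\end{align*}
Choose $\kappa=\pi/(\sqrt3\sigma)$ and apply Proposition 1.
\end{IEEEproof}

The sum of a unimodal density over a grid of spacing $\ell$ is at most $1/\ell$ plus its maximum. Hence, if $V_i$ is the sum of an $\mathcal N(0,\rho^2)$ variable and an independent variable, then
\begin{equation}\label{lambda}
\lambda_i\le\frac1\ell+\frac1{\sqrt{2\pi}\,\rho}.
\end{equation}

\textbf{Corollary 3}: \emph{Fix $\bH$, $\ell$, $K<\infty$, and a finite-power input for which the $V_i$ have bounded densities. Then}
\[
\liminf_{\sigma\to0}\RNN(\bX)\ge\Ent(q(\bV))=\lim_{\sigma\to0}I(\bX;\bY).
\]

\begin{IEEEproof}
The $\lambda_i$ are finite, the output alphabet is finite, and $\Pr(\bY\ne q(\bV))\to0$. So $\Ent(\bY)\to\Ent(q(\bV))$, and $\Ent(\bY|\bX)\to0$ by Fano's inequality.
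\end{IEEEproof}

Consider the scalar complex channel of \cite{ZPZ}, with its Gaussian codebook and its optimal loading factor. For $b=1$ and $b=2$ the GMI saturates at $1.46$ and $3.07$ bits, whereas Corollary 3 gives $2$ and $3.81$ bits. If the loading factor is fixed and $b\to\infty$, the saturation GMI stays bounded \cite[Sec. V]{ZPZ}, while $\Ent(q(\bV))\to\infty$. The GMI is nevertheless exact for the unexpurgated ensemble. At rates between the two values, its errors are caused by a vanishing fraction of atypical competing codewords.

\emph{Remark}: The constant $\pi/\sqrt3$ is sharp. Take $b=1$, a Gaussian input, and i.i.d. logistic noise of variance $\sigma^2$. Then $\tilde W$ is the true channel, and the right side of (\ref{thm2}) is $I(\bX;\bY)-o(\sigma)$. With white Gaussian noise in the same setting, $\Ent(\bY|\bX)/(\sigma\sum_i\lambda_i)$ tends to the integral of the binary entropy of $Q(u)$. Numerically this is $1.806$, against $\pi/\sqrt3\approx1.814$.

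\subsection{A Constant Gap at Every SNR}

The next theorem needs no density, so it also covers finite constellations.

\textbf{Theorem 4}: \emph{Let $\bZ\sim\mathcal N(0,\sigma^2\mathbf I_m)$. For every $\bH$, $K$, $\ell$, $P$, and every finite-power input,}
\[
\RNN(\bX)\ge I(\bX;\bY)-c_0m,\qquad \CNN\ge C-c_0m,
\]
\emph{with $c_0=1.14$. One may take $c_0=0.1$ if $\ell\ge3\sigma$ or $K=\infty$, and $c_0=1/32$ if $b=1$.}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Saturation Capacity at High Resolution}

\subsection{The Capacity Formula}

From now on $\bH$ has rank $k\le m$. We consider the regime
\begin{equation}\label{regime}
\frac{\ell^2}P\to0,\qquad\frac\sigma\ell\to0,\qquad L\to\infty,
\end{equation}
with no relation assumed among the three speeds. The case $K=L=\infty$ is allowed. For example, the loading factor $L^*\sim2\sqrt{b\ln2}$ of \cite{ZPZ} gives (\ref{regime}) when $b\to\infty$ and $\mathsf{mmse}\cdot\mathsf{SNR}\to\infty$. Define
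\begin{equation}\label{C0}
\Delta(\bH)=\sum_{|S|=k}|\det\bH_S|,\qquad
\bar C=\frac k2\log\frac{2\pi eP}{\ell^2}+\log\Delta(\bH).
\end{equation}

\textbf{Theorem 5}: \emph{Fix $\bH$ of rank $k$ such that $\bH^{\mathsf T}\mathbf n\ne\mathbf 0$ for every nonzero $\mathbf n\in\mathbb Z^m$. In the regime (\ref{regime}),}
\[
C=\bar C+o(1),\qquad \CNN=\bar C+o(1).
\]

The hypothesis excludes countably many null sets. It therefore holds for almost every real or complex matrix with $m\ge k$. The proof is given in Sec. IV-C.

For comparison, replacing the quantizer by white noise of variance $\ell^2/12$ gives the high-resolution rate
\begin{equation}\label{Radd}
R_{\rm add}=\frac12\log\det\frac{12P\,\bH^{\mathsf T}\bH}{\ell^2}
=\frac k2\log\frac{12P}{\ell^2}+\frac12\log\sum_{|S|=k}(\det\bH_S)^2,
\end{equation}
by the Cauchy--Binet formula. For the scalar complex channel at $L=L^*$, this is the saturation rate of \cite{ZPZ} up to $o(1)$. Theorem 5 replaces $12$ by $2\pi e$, and the Euclidean norm of the vector of minors by its $1$-norm. The second change adds between $0$ and $\frac12\log\binom mk$.

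\subsection{Geometry of the Quantized Output}

Let $\Pi$ be the orthogonal projection onto the range of $\bH$, and let $\Pi^\perp=\mathbf I-\Pi$. Write $s_{\min}$ for the least singular value of $\bH$, $\bH^+$ for its pseudo-inverse, and $\pi_0=\min_i\Pi_{ii}$. The projected cube $\mathcal Z=\Pi^\perp[-\frac12,\frac12]^m$ has $(m-k)$-dimensional volume
\begin{equation}\label{vol}
|\mathcal Z|=\Delta(\bH)\big/\sqrt{\det\bH^{\mathsf T}\bH},
\end{equation}
which is read as $1$ if $m=k$. This is McMullen's identity \cite{McMullen}. Indeed, $|\mathcal Z|$ is the sum of the absolute maximal minors of an orthonormal basis of the range of $\Pi^\perp$, and complementary minors of an orthogonal matrix have equal absolute values.

Call a Borel set $\mathcal D\subset\mathbb R^m$ a \emph{$(\delta,A)$-tile} if its translates by $\mathbb Z^m$ partition $\mathbb R^m$ and
\[
\|\be\|_\infty\le A,\qquad\|\Pi^\perp\be\|\le\delta\sqrt m\qquad\text{for all }\be\in\mathcal D .
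\]
Every tile has volume one. The following lemma is uniform in the dimension, which will matter for OFDM.

\textbf{Lemma 6}: \emph{There is a universal function $\varepsilon(\delta)$, tending to zero with $\delta$, with the following property. Let $0<\delta\le1/16$, suppose that a $(\delta,A)$-tile exists, and let}
\begin{equation}\label{cond1}
(A+1)\sqrt m\,\ell\le\delta\,s_{\min}\sqrt{kP}.
\end{equation}
\emph{Then $C\le\bar C+m\varepsilon(\delta)$. If in addition}
\begin{equation}\label{cond2}
L\ge1/\delta,\qquad\sigma\le\delta^2\sqrt{\pi_0}\,\ell,
\end{equation}
\emph{then $\CNN\ge\bar C-m\varepsilon(\delta)$.}

\begin{IEEEproof}
Scale so that $\ell=1$. Put $\eta=\sqrt\delta$ and $\mathcal G=(\mathbb Z+\frac12)^m$. Let
\[
\vartheta(a)=(1+a)\log(1+a)-a\log a+a\log2 .
\]
This function is increasing and concave, and it tends to zero with $a$. The geometric law maximizes entropy on the nonnegative integers for a given mean, and a sign costs at most $\log2$ when the variable is nonzero. So every integer random vector $\mathbf M$ satisfies
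\begin{equation}\label{intent}
\Ent(\mathbf M)\le m\,\vartheta\Big(\frac1m\sum_i\E|M_i|\Big).
\end{equation}

\emph{1) Converse.} Let $\bY'=q_\infty(\bV+\bZ)$. Since $\bY$ is a function of $\bY'$ and $\bZ$ is independent of $\bX$,
\[
I(\bX;\bY)\le I(\bX;\bY'|\bZ)=\Ent(\bY'|\bZ).
\]
Condition on $\bZ=\mathbf z$, which does not change the law of $\bX$. Let $\be$ be uniform on $\mathcal D$ and independent of $\bX$, and set
\[
\mathbf U=\bY'+\be=\bH\bX+\mathbf z+\bw+\be ,
\]
where $\bw\in[-\frac12,\frac12]^m$ is the quantization error. The translates of $\mathcal D$ are disjoint and have unit volume. Hence
\[
\Ent(\bY')=\dent(\mathbf U)\le\dent(\Pi\mathbf U)+\dent(\Pi^\perp\mathbf U).
\]

Up to a constant shift, $\Pi\mathbf U=\bH(\bX+\bH^+(\bw+\be))$. By (\ref{cond1}), $\|\bH^+(\bw+\be)\|\le\delta\sqrt{kP}$. The Gaussian maximum entropy bound gives
\[
\dent(\Pi\mathbf U)\le\tfrac12\log\det\bH^{\mathsf T}\bH+\tfrac k2\log(2\pi eP)+k\log(1+\delta).
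\]

For the other component, round $\Pi^\perp\be/\eta$ toward zero in each coordinate to get $\mathbf M\in\mathbb Z^m$. Then $\Pi^\perp\be=\eta\mathbf M+\mathbf r$ with $\|\mathbf r\|_\infty\le\eta$, and $\frac1m\sum_i|M_i|\le\delta/\eta=\eta$. Moreover,
\[
\Pi^\perp\mathbf U=\Pi^\perp(\mathbf z+\eta\mathbf M)+\Pi^\perp(\bw+\mathbf r).
\]
Given $\mathbf M$, this vector lies in a translate of $(1+2\eta)\mathcal Z$. By (\ref{intent}),
\[
\dent(\Pi^\perp\mathbf U)\le\log|\mathcal Z|+m\log(1+2\eta)+m\vartheta(\eta).
\]
Adding the two bounds and using (\ref{vol}), we get $C\le\bar C+m[\delta+2\eta+\vartheta(\eta)]$.

\emph{2) A peak-limited Gaussian vector.} Put $P'=(1-\delta)^2P$. Let $\bX_0$ have the law $\mathcal N(0,P'\mathbf I_k)$ conditioned on the event $\|\bH\bX_0\|_\infty\le K-A-1$, and let $p$ be the probability of this event.

By (\ref{cond1}), $\sigma_v\ge s_{\min}\sqrt{kP/m}\ge(A+1)/\delta$. Since $K=L\sigma_v$, it follows that $K-A-1\ge K/2$. By Chebyshev's inequality, each coordinate violates the constraint with probability at most $4/L^2\le4\delta^2$. \v Sid\'ak's inequality \cite{Sidak} states that the probability of a centered box under a centered Gaussian law is at least the product of its marginal probabilities. Thus $\log p\ge m\log(1-4\delta^2)\ge-m\delta$.

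Along each ray from the origin, the conditioning truncates the radius from above. So $\E\|\bX_0\|^2\le kP'$. In the other direction, Jensen's inequality gives
\[
\exp\Big(-\frac{\eta\,\E\|\bX_0\|^2}{2P'}\Big)\le\frac{(1+\eta)^{-k/2}}p,
\qquad\text{hence}\qquad
\frac{\E\|\bX_0\|^2}{2P'}\ge\frac k2-\frac{k\eta}4-m\eta .
\]
Therefore
\begin{equation}\label{hX0}
\dent(\bX_0)=\frac k2\log(2\pi P')+\frac{\E\|\bX_0\|^2}{2P'}+\log p\ge\frac k2\log(2\pi eP')-2m\eta .
\end{equation}

\emph{3) The target grid point.} Independently of $\bX_0$, choose a point uniformly in $(1-2\eta)\mathcal Z$. Let $\bw$ be its preimage of least norm under $\Pi^\perp$ in the cube $[-\frac12+\eta,\frac12-\eta]^m$. This is the quantization error that the transmitter intends to produce. There is a unique decomposition
\begin{equation}\label{decomp}
\mathbf T:=\bH\bX_0+\bw=\mathbf J+\be,\qquad\mathbf J\in\mathcal G,\quad\be\in\mathcal D .
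\end{equation}
Since $\|\mathbf J\|_\infty\le K-\frac12$, every $J_i$ is a level of $q$.

Given $\mathbf J$, the vector $\mathbf T$ lies in a set of unit volume, so $\Ent(\mathbf J)\ge\dent(\mathbf T)$. Also, $\bw$ is a function of $\Pi^\perp\bw=\Pi^\perp\mathbf T$, so $\dent(\mathbf T)=\dent(\Pi^\perp\bw)+\dent(\bH\bX_0)$. By (\ref{vol}) and (\ref{hX0}),
\begin{equation}\label{HJ}
\Ent(\mathbf J)\ge\bar C+m\left[\log(1-\delta)+\log(1-2\eta)-2\eta\right].
\end{equation}

\emph{4) The input.} Let $\mathbf G\sim\mathcal N(0,\mathbf I_m)$ be independent of everything else, and transmit
\[
\bX=\bX_0+\bH^+(\delta\mathbf G-\be).
\]
By (\ref{cond1}),
\[
(\E\|\bX\|^2)^{1/2}\le(1-\delta)\sqrt{kP}+(A+\delta)\sqrt m/s_{\min}<\sqrt{kP}.
\]
Using $\bH\bH^+=\Pi$ and (\ref{decomp}), the quantizer input is
\[
\bV+\bZ=\mathbf J-\bw+\boldsymbol\xi,\qquad\boldsymbol\xi=\Pi^\perp\be+\delta\Pi\mathbf G+\bZ,
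\]
where $(\E\|\boldsymbol\xi\|^2)^{1/2}\le3\delta\sqrt m$.

If $|\xi_i|<\eta$, then $Y_i=J_i$. In every case $|Y_i-J_i|\le1+|\xi_i|$, because clipping can only move the output toward the level $J_i$. Thus $|Y_i-J_i|\le2|\xi_i|/\eta$, and (\ref{intent}) gives
\begin{equation}\label{HY}
\Ent(\bY)\ge\Ent(\mathbf J)-\Ent(\bY-\mathbf J)\ge\Ent(\mathbf J)-m\vartheta(6\eta).
\end{equation}

\emph{5) Decoding.} Each $V_i$ contains the independent Gaussian summand $\delta(\Pi\mathbf G)_i$, whose variance is at least $\delta^2\pi_0$. By (\ref{lambda}), $\lambda_i\le2/(\delta\sqrt{\pi_0})$. Theorem 2 and (\ref{cond2}) then give $\CNN\ge\Ent(\bY)-4m\delta$. Together with (\ref{HJ}) and (\ref{HY}), this proves the lower bound.
\end{IEEEproof}

\subsection{Proof of Theorem 5}

No nonzero integer vector is orthogonal to the range of $\bH$. In particular $\pi_0>0$. By Kronecker's theorem, the set $\bH\mathbb R^k+\mathbb Z^m$ is dense in $\mathbb R^m$.

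Fix $\delta\in(0,1/16]$. By density, the integer translates of the open set $\mathcal O=\{\mathbf u:\|\Pi^\perp\mathbf u\|<\delta\}$ cover $\mathbb R^m$. Finitely many of them cover $[0,1]^m$. Partition $[0,1)^m$ into finitely many Borel pieces, each contained in one translate, and shift each piece back into $\mathcal O$. The union of the shifted pieces is a $(\delta,A)$-tile for some finite $A$.

In the regime (\ref{regime}), conditions (\ref{cond1}) and (\ref{cond2}) eventually hold. Lemma 6 then gives
\[
\bar C-m\varepsilon(\delta)\le\CNN\le C\le\bar C+m\varepsilon(\delta).
\]
Since $\delta$ is arbitrary, the theorem follows. \hfill$\blacksquare$

\section{OFDM and Oversampling: A Closed Form}

\subsection{The Equivalent Noise Spectrum}

Fix $0<\beta<1$ and a continuous function $h:[-\beta/2,\beta/2]\to\mathbb C\setminus\{0\}$. An OFDM symbol has $N$ complex samples. Its active subcarriers are $f=-r,\dots,r$, where $r=\lfloor\beta N/2\rfloor$. After the cyclic prefix is removed, the noiseless samples are
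\begin{equation}\label{ofdm}
\frac1{\sqrt N}\sum_{f=-r}^rh(f/N)\,X_f\,e^{\mathrm j2\pi ft/N},\qquad t=0,\dots,N-1 .
\end{equation}
Noise is added, and the real and imaginary parts are quantized. The average energy per active subcarrier is at most $2P$.

This is (\ref{model}) with $m=2N$ and $k=2(2r+1)$, and one channel use is one OFDM symbol. The ratio $1/\beta$ is the oversampling factor. The decoder (\ref{NN}) takes the Fourier transform, discards the inactive subcarriers, and minimizes the Euclidean distance on the rest.

\textbf{Theorem 7}: \emph{For the channel (\ref{ofdm}), let $N\to\infty$ and let (\ref{regime}) hold, at arbitrary relative speeds. Then $C/(2r+1)$ and $\CNN/(2r+1)$ both equal}
\begin{equation}\label{tan}
\frac1\beta\int_{-\beta/2}^{\beta/2}\log\frac{2\pi eP|h(\nu)|^2}{\ell^2|\tan\pi\nu|}\,\mathrm d\nu+o(1).
\end{equation}

Theorem 5 does not apply here, because the dimension grows and the samples may satisfy integer relations. We use Lemma 6 directly, together with two further lemmas. Let $\mathbf F$ be the $N\times(2r+1)$ matrix with entries $F_{tf}=N^{-1/2}e^{\mathrm j2\pi ft/N}$. Let $\mathcal E$ be the space of real vectors in its range. The band is symmetric and $h$ does not vanish, so the range of the real matrix $\bH$ is $\mathcal E\times\mathcal E$.

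\textbf{Lemma 8}: \emph{For every $\delta>0$ there are $A$ and $N_0$, depending only on $\delta$ and $\beta$, such that the channel (\ref{ofdm}) has a $(\delta,A)$-tile for all $N\ge N_0$.}

\begin{IEEEproof}
The inactive frequencies lie on the arc $\{e^{\mathrm j2\pi\nu}:\beta/2\le\nu\le1-\beta/2\}$, whose complement in $\mathbb C$ is connected. By Runge's theorem, some polynomial $p$ satisfies $|p(z)-1/z|\le\delta$ on this arc. The arc is invariant under conjugation, so we may replace $p(z)$ by $(p(z)+\overline{p(\bar z)})/2$ and assume real coefficients. Then
\[
a(z)=1-zp(z)=1+a_1z+\dots+a_dz^d
\]
has modulus at most $\delta$ on the arc. Put $A=\frac12(1+\sum_{j=1}^d|a_j|)$.

Let $\mathbf B$ be the $N\times N$ lower triangular Toeplitz matrix of this filter, and let $\mathcal D_0=\mathbf B[-\frac12,\frac12)^N$. The diagonal of $\mathbf B$ consists of ones. So, for every $\mathbf u$, the equation $\mathbf u=\mathbf n+\mathbf B\mathbf w$ has a unique solution with $\mathbf n\in\mathbb Z^N$ and $\mathbf w\in[-\frac12,\frac12)^N$, found one coordinate at a time. Hence the integer translates of $\mathcal D_0$ partition $\mathbb R^N$. Clearly $\|\mathbf B\mathbf w\|_\infty\le A$.

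For $N>d$, let $\mathbf B_{\rm c}$ be the circulant matrix of the same filter. By Parseval's identity, the component of $\mathbf B_{\rm c}\mathbf w$ orthogonal to $\mathcal E$ has norm at most $\delta\sqrt N/2$. The vector $(\mathbf B-\mathbf B_{\rm c})\mathbf w$ has at most $d$ nonzero entries, each of size at most $A$. Its norm is therefore at most $\delta\sqrt N/2$ for large $N$. Thus $\mathcal D_0\times\mathcal D_0$ is the required tile.
\end{IEEEproof}

\textbf{Lemma 9}: \emph{For $2r<N$,}
\[
\sum_{|S|=2r+1}|\det\mathbf F_S|=\sqrt N\prod_{f=1}^r\cot\frac{\pi f}N .
\]

\begin{IEEEproof}
See Appendix B. The left side is the partition function of the lattice Coulomb gas of \cite{Gaudin,SFMP} at inverse temperature one, and we claim no novelty for its evaluation.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 7]
We have $s_{\min}\ge\min|h|>0$ and $\pi_0=k/m=(2r+1)/N\to\beta$. Fix $\delta$ and take $A$ from Lemma 8. Since $A$ does not depend on $N$, conditions (\ref{cond1}) and (\ref{cond2}) eventually hold. By Lemma 6, both $C$ and $\CNN$ equal $\bar C+o(N)$.

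Let the columns of $\mathbf F_0$ be a real orthonormal basis of $\mathcal E$. Then $\mathbf F_0$ is $\mathbf F$ times a unitary matrix, so their maximal minors have the same absolute values. We can write $\bH=\mathrm{diag}(\mathbf F_0,\mathbf F_0)\mathbf R$, where $\mathbf R$ is square and has the singular values $|h(f/N)|$, each twice. Lemma 9 gives
\[
\Delta(\bH)=|\det\mathbf R|\,\Delta(\mathbf F_0)^2
=N\prod_{|f|\le r}|h(f/N)|^2\prod_{0<|f|\le r}\Big|\cot\frac{\pi f}N\Big| .
\]
Substitute this into (\ref{C0}) and divide by $2r+1$. The Riemann sums converge, since $\log|h|$ is continuous and $\log\cot\pi\nu$ is monotone and integrable on $(0,\beta/2]$. This gives (\ref{tan}).
\end{IEEEproof}

\emph{Remark}: Formula (\ref{tan}) is the high-SNR capacity of a Gaussian channel whose noise has spectrum $\ell^2|\tan\pi\nu|/(2\pi e)$ per real dimension. The quantizer itself is memoryless. All the shaping is done by the codebook.

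\subsection{Gain over the Additive Noise Model and a Per-Octave Rule}

By (\ref{Radd}) and (\ref{tan}), the limiting gain over the additive noise model, per active subcarrier, is
\[
\log\frac{\pi e}6+\frac2\beta\int_0^{\beta/2}\log\cot\pi\nu\,\mathrm d\nu .
\]
It does not depend on $h$. At $\beta=1/2$ the second term is $4G/\pi$, where $G=0.9159\ldots$ is Catalan's constant. Table I lists some values.

\begin{table}[h]
\caption{Limiting Gain of $C$ and $\CNN$ over the Additive Noise Model}
\centering
\begin{tabular}{c|cccccc}
\hline
$\beta$ & $\to1$ & $7/8$ & $3/4$ & $1/2$ & $1/4$ & $1/8$\\
\hline
bits per active subcarrier & 0.51 & 1.05 & 1.43 & 2.19 & 3.28 & 4.29\\
dB & 1.53 & 3.16 & 4.31 & 6.60 & 9.86 & 12.93\\
\hline
\end{tabular}
\end{table}

\textbf{Corollary 10}: \emph{In Theorem 7, let $h\equiv1$, $K<\infty$, and $\theta=\pi\beta/2$. In bits per active subcarrier, both capacities equal}
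\begin{equation}\label{octave}
2b+2\log_2\frac1\beta+2\log_2\frac eL+\frac1\theta\int_0^\theta\log_2(t\cot t)\,\mathrm dt+o(1).
\end{equation}

\begin{IEEEproof}
Here $\sigma_v^2=P(2r+1)/N$ and $\ell=2^{1-b}L\sigma_v$. So $2\pi eP/\ell^2\sim\pi e4^b/(2\beta L^2)$. Substitute this into (\ref{tan}) and use $\frac1\theta\int_0^\theta\log(1/t)\,\mathrm dt=\log(e/\theta)$.
\end{IEEEproof}

The function $t\cot t$ is decreasing on $(0,\pi/2)$, so the integral term in (\ref{octave}) increases as $\beta$ decreases. This gives the following rule.
\begin{itemize}
\item \emph{A per-octave rule}: In the regime of Theorem 7, at equal loading factors, doubling the sampling rate adds more than $2$ bits per active subcarrier. An extra bit of resolution adds exactly $2$.
\end{itemize}
The additive noise model credits the same doubling with only $1$ bit. The hardware trend quoted in \cite{ZPZ} is that doubling the sampling rate costs one bit of resolution. In this regime, the model thus scores that exchange as a loss, whereas the capacity increases.

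\section{Concluding Remarks}

The saturation loss that the GMI assigns to the standard receiver can be removed without changing its quantizer or its metric. Under white Gaussian noise, the nearest neighbor decoder is within a constant per sample of capacity on every uniformly quantized linear channel. In the regime (\ref{regime}), it attains the capacity of generic MIMO channels and of OFDM with a contiguous centered band.

The exact formulas have limitations. They are asymptotic, and the tile amplitude $A$ may be large, so we make no claim about the speed of convergence. They describe a quantizer with a large loading factor, and they do not say whether deliberate overload does better at the same resolution. The input that achieves them requires knowledge of the channel, including its phases, and of the receiver gain.

We close with three open problems.
\begin{itemize}
\item Find the high-resolution capacity when $\sigma/\ell$ is fixed.
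\item Evaluate $\Delta(\bH)$ for noncontiguous subcarrier allocations, where the minors no longer share a common phase.
\item Extend Theorem 4 to multiple-access channels. The constraint in Proposition 1 would then involve the sum of several codewords, which no single user controls.
\end{itemize}

\appendices

\section{Proof of Theorem 4}

Scale so that $\sigma=1$, and let $W_v$ be the law of $q(v+Z)$ with $Z\sim\mathcal N(0,1)$. The outputs are conditionally independent given the input. Proposition 1 therefore reads
\[
\RNN(\bX)\ge I(\bX;\bY)-\sum_i\E\,D(W_{V_i}\|\tilde W_{V_i}).
\]
It suffices to choose $s$ and $c(\cdot)$ so that $D(W_v\|\tilde W_v)\le c_0$ for all $v$. The bound on $\CNN$ then follows by taking the supremum over inputs.

\subsection*{1) One threshold}

The Gaussian measure of the square $[-u,u]^2$ lies between those of the inscribed disk and of the disk with equal area \cite{Polya}. This gives
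\begin{equation}\label{polya}
e^{-2u^2/\pi}\le4\Phi(u)Q(u)\le e^{-u^2/2}.
\end{equation}
Put $\kappa=\sqrt{8/\pi}$ and $\Lambda=\log(\Phi/Q)$. From (\ref{polya}) and $|u|Q(|u|)\le\phi(u)$,
\begin{equation}\label{odds}
\Lambda'(u)=\frac{\phi(u)}{\Phi(u)Q(u)}\ge\max\{\kappa,|u|\}.
\end{equation}
Hence $p(u):=1/(1+e^{\kappa u})\ge Q(u)$ for $u\ge0$. Let $d(u)$ be the divergence of the Bernoulli law with parameter $Q(u)$ from that with parameter $p(u)$. We claim that
\begin{equation}\label{dbound}
d(u)\le\min\{e^{-\kappa u},1/32\},\qquad u\ge0 .
\end{equation}

The likelihood ratio is at most $1/(1-p)=1+e^{-\kappa u}$, which gives the first bound. For the second, let $x=\kappa u/2>0$. Then $1-2p=\tanh x$, and (\ref{polya}) gives $(1-2Q)^2\le1-e^{-x^2}$. Bounding the divergence by the $\chi^2$ distance,
\[
\sqrt{d(u)}\le\frac{p-Q}{\sqrt{p(1-p)}}
=\cosh x\,\big[(1-2Q)-\tanh x\big]
\le\cosh x\,\frac{(1-2Q)^2-\tanh^2x}{2\tanh x}
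\le\frac{1-e^{-x^2}\cosh^2x}{2\sinh x}.
\]
We have $\log\cosh x\ge x^2/2-x^4/12$. Also $1-e^{-z}\le\sqrt{z/2}$, by the Cauchy--Schwarz inequality. So the last numerator is at most $x^2/\sqrt{12}$. The denominator is at least $2(x+x^3/6)\ge4x^2/\sqrt6$. The ratio is at most $1/\sqrt{32}$, which proves (\ref{dbound}).

If $b=1$, the choice $c\equiv1$, $2s\ell=\kappa$ gives $D(W_v\|\tilde W_v)=d(|v|)\le1/32$.

\subsection*{2) The case $\ell\ge3$}

Again take $c\equiv1$ and $2s\ell=\kappa$. For $t\in\mathcal T$, let $B_t$ indicate the event $v+Z\ge t$. Taking expectations in (\ref{thermo}),
\[
-\E\log\tilde W_v(Y)\le\sum_{t\in\mathcal T}\big[\Ent(B_t)+d(|t-v|)\big].
\]
The sequence $(B_t)$ is monotone in $t$, hence a Markov chain, and it is a function of $Y$. The chain rule gives
\[
\Ent(Y)\ge\sum_t\Ent(B_t)-\sum_tI(B_t;B_{t+\ell}),
\]
where the last sum runs over pairs of adjacent thresholds. For $K=\infty$, apply the chain rule to finite windows and pass to the limit.

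The mutual information of two binary variables is at most their $\chi^2$ information, which is their squared correlation. With $y=t+\ell/2$, (\ref{odds}) gives
\[
I(B_t;B_{t+\ell})\le e^{\Lambda(t-v)-\Lambda(t+\ell-v)}\le e^{-\ell\max\{\kappa,|y-v|\}}.
\]
On each side of $v$, treat the nearest threshold and the nearest level separately. The remaining ones are at distances at least $\ell,2\ell,\dots$ from $v$. Using (\ref{dbound}) and $e^{-3\kappa}<0.0084$,
\[
D(W_v\|\tilde W_v)\le2\Big(\frac1{32}+\sum_{j\ge1}e^{-3\kappa j}+e^{-3\kappa}+\sum_{j\ge1}e^{-9j}\Big)<0.1 .
\]

\subsection*{3) The case $\ell\le3$}

Let $a=\ell/2$ and $F(u)=\Phi(u+a)-\Phi(u-a)$. For $u>0$,
\[
-F'(u)=2\phi(a)e^{-u^2/2}\sinh(au),
\]
and
\[
F(u)=e^{-u^2/2}\int_{-a}^a\phi(t)\cosh(ut)\,\mathrm dt\le e^{-u^2/2}F(0)\frac{\sinh(au)}{au}.
\]
The last step is Chebyshev's integral inequality on $[0,a]$, where $\phi$ decreases and $\cosh(ut)$ increases. Put
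\[
\mu=\int_0^1e^{-a^2t^2/2}\,\mathrm dt,\qquad\tau=e^{-a^2/2}/\mu ,
\]
so that $F(0)=\ell\mu/\sqrt{2\pi}$. Then $-F'(u)/F(u)\ge\tau u$. Integrating,
\begin{equation}\label{Fdecay}
F(u_0+u)\le F(u_0)e^{-\tau u^2/2},\qquad u_0,u\ge0 .
\end{equation}

Take $s=\tau/2$. Let $c(y)=1$ on the two outermost levels, if there are any, and $c(y)=F(0)$ on all other levels. Let $\bar v$ be the point nearest to $v$ in the convex hull of the levels, and define
\[
g(y)=c(y)e^{-s[(y-v)^2-(\bar v-v)^2]} .
\]
We check that $W_v(y)\le g(y)$ for every level.
\begin{itemize}
\item For an inner level, $W_v(y)=F(|y-v|)$, and (\ref{Fdecay}) applies with $u_0=0$.
\item For the top level and $v\ge y$, we have $g(y)=1$.
\item For the top level and $v<y$, (\ref{Fdecay}) gives
\[
W_v(y)=\sum_{j\ge0}F(j\ell+y-v)\le e^{-s(y-v)^2}\sum_{j\ge0}F(j\ell)\le g(y).
\]
\end{itemize}
The bottom level is symmetric. Since $\tilde W_v=g/\sum_yg(y)$, it follows that $D(W_v\|\tilde W_v)\le\log\sum_yg(y)$.

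By the definition of $\bar v$, $g(y)\le c(y)e^{-s(y-\bar v)^2}$. The outermost levels thus contribute at most $2$ to the sum. By Poisson summation, the inner levels contribute at most
\begin{equation}\label{poisson}
\frac\mu{\sqrt\tau}\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2/(\tau\ell^2)}\Big),
\qquad\text{where}\quad\frac\mu{\sqrt\tau}=\big(\mu e^{a^2/6}\big)^{3/2}.
\end{equation}
The function $\mu e^{a^2/6}=\int_0^1e^{a^2(1/3-t^2)/2}\,\mathrm dt$ is convex in $a^2$, with value $1$ and slope $0$ at the origin. So it increases with $a$, and at $a=3/2$ it is less than $1.054$. Since it is at least $1$, we also have
\[
\tau\ell^2\le4a^2e^{-a^2/3}\le9e^{-3/4}<4.26 .
\]
The parenthesis in (\ref{poisson}) is therefore less than $1.02$, and (\ref{poisson}) is less than $1.054^{3/2}\cdot1.02<1.104$.

The divergence is thus at most $\log1.104<0.1$ if $K=\infty$, and at most $\log3.104<1.14$ for every $K$. \hfill$\blacksquare$

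\section{Proof of Lemma 9}

Let $S=\{t_1<\dots<t_{2r+1}\}$. The Vandermonde formula gives
\[
\det\mathbf F_S=N^{-(2r+1)/2}\prod_{i<i'}2\mathrm j\sin\frac{\pi(t_{i'}-t_i)}N .
\]
Every sine is positive, so all the minors have the same phase. Hence $\sum_S|\det\mathbf F_S|=|\sum_S\det\mathbf F_S|$.

Let $\Sigma_{tt'}=\mathrm{sgn}(t'-t)$, and let $\mathbf 1$ be the all-ones vector. For any matrix $\mathbf F$ with an odd number of columns, the minor summation formula \cite{deBruijn,Okada} states that
\[
\sum_S\det\mathbf F_S=\mathrm{Pf}\begin{pmatrix}\mathbf F^{\mathsf T}\Sigma\mathbf F&\mathbf F^{\mathsf T}\mathbf 1\\-\mathbf 1^{\mathsf T}\mathbf F&0\end{pmatrix}.
\]
In our case the only nonzero entry of $\mathbf F^{\mathsf T}\mathbf 1$ is $\sqrt N$, at $f=0$. Expand along the last column. Up to sign, the result is $\sqrt N$ times the Pfaffian of $\mathbf F^{\mathsf T}\Sigma\mathbf F$ with row and column $0$ removed.

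For $f'\ne0$ and $z=e^{\mathrm j2\pi f'/N}$, summing two geometric series gives
\[
\sum_{t'=0}^{N-1}\mathrm{sgn}(t'-t)z^{t'}=\frac{(1+z)z^t-2}{1-z}.
\]
Multiply by $e^{\mathrm j2\pi ft/N}/N$ with $f\ne0$, and sum over $t$. Since $|f+f'|<N$, the entry $(\mathbf F^{\mathsf T}\Sigma\mathbf F)_{ff'}$ vanishes unless $f=-f'$. In that case it equals
\[
\frac{1+z}{1-z}=\mathrm j\cot\frac{\pi f'}N .
\]
The remaining Pfaffian therefore has a single nonzero term, whose modulus is $\prod_{f=1}^r\cot(\pi f/N)$. \hfill$\blacksquare$

\end{document}
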